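# Combinatorial Multi-Armed Bandit with General Reward Functions and Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

When the expected reward of a super arm is not determined by the means of its base arms, a learner must remember something about whole distributions. We ask how much. The Lazy-SDCB algorithm of Chen et al. (2016) keeps $O(\sqrt T)$ numbers per arm to obtain $\tilde O(\sqrt T)$ regret in $T$ rounds. For the $K$-MAX problem on $m$ arms, we obtain regret $O(\sqrt{mT}\ln T)$ with memory $\tilde O(m^2e^{\sqrt{\ln m\ln T}})$ whenever $T\ge m^9$. The guarantee holds even if the available arms change between rounds, and in that setting we prove that $e^{\sqrt{\ln m\ln T}}$ is the correct rate, including the constant in the exponent. We also show that the memory needed for monotone, Lipschitz, and concave Lipschitz rewards is $T^{1/2}$, $T^{1/3}$ and $T^{1/4}$, up to factors polynomial in $m$ and $\ln T$. These three rates are attained with one oracle call per round. They are optimal among oracle-based algorithms even when every arm is always available.

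## 1 Introduction

In a stochastic combinatorial multi-armed bandit (CMAB), a learner repeatedly selects a set of base arms, called a super arm, and observes their outcomes. If the expected reward depends only on the means of these outcomes, a counter and an average per arm are enough for learning.

Chen, Hu, Li, Li, Liu and Lu [4] extended CMAB to rewards for which means are not enough. Their main example is $K$-MAX: an auctioneer invites $K$ of $m$ independent bidders and collects the highest bid. Another is expected utility maximization (EUM), where the reward is a nonlinear function of the sum of the outcomes. Their SDCB algorithm stores every observation. For Lipschitz rewards, their Lazy-SDCB algorithm stores a histogram with $\sqrt T$ bins per arm.

This leaves a wide range between two numbers and $\sqrt T$ numbers. *How much of the distributions must a learner remember?* Keeping one average per super arm is not a useful answer, since both its memory and its regret can be exponential in $m$. We therefore ask for regret $\mathrm{poly}(m)\cdot\tilde O(\sqrt T)$, and measure memory up to factors polynomial in $m$ and $\ln T$. The answers are as follows.

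| Monotone reward function | Memory in [4] | This paper |
|---|---|---|
| Arbitrary | $T$ | $T^{1/2}$ |
| Lipschitz | $T^{1/2}$ | $T^{1/3}$ |
| Lipschitz, concave or convex in each outcome | $T^{1/2}$ | $T^{1/4}$ |
| $K$-MAX with $\sqrt{\log_mT}\le K\le m/2$ | $T^{1/2}$ | $e^{\sqrt{\ln m\ln T}}$ |

All the upper bounds hold in the model of [4]. Like SDCB, our algorithms also work when some arms are *asleep* in each round, as when only some bidders show up. With sleeping arms, every row has a matching lower bound against all algorithms. Without them, the first three rows have matching lower bounds against algorithms that reach the feasible sets through an offline oracle, as those of [4] do.

The last row is our main result. It shows that $K$-MAX can be learned with memory $\mathrm{poly}(m)\,T^\epsilon$ for every $\epsilon>0$. With sleeping arms, it cannot be learned with memory $\mathrm{poly}(m,\ln T)$. Although the arms are independent, our algorithm saves memory by keeping *joint* statistics. It records small groups of arms at a fine resolution and larger groups at coarser ones, and combines them so that the errors of all the resolutions multiply.

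Our contributions are thus (a) a multiscale algorithm for $K$-MAX; (b) a lower bound with the same rate; and (c) memory–regret trade-offs for three general reward classes, which are already tight on EUM problems.

**Related Work.** The framework of [4] has been extended to adaptive policies [1], and its regret has been improved to $O(\sqrt{mT}\ln^{3/2}T)$ by Hu and Ghuge [9]; see also Zhuo and Nagarajan [16]. We use variance-sensitive confidence bounds on distribution functions, as do [7, 9]. Offline $K$-MAX is studied in [4, 13]. We know of no earlier improvement on the memory of Lazy-SDCB, and of no memory lower bound for these problems.

Memory has been studied for classical bandits [2, 11] and for experts [14, 15]. There the obstacle is the number of actions, whereas ours is the resolution of the distributions. Sleeping arms were studied by Kleinberg, Niculescu-Mizil and Sharma [10].

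The techniques closest to Section 4 come from sketching and quadrature. Quantile summaries of size $\tilde O(1/\epsilon)$ are classical [6], as is the gain from sampling one point per stratum [8]. Andoni et al. [3] use cells of small mass and small width to sketch the one-dimensional hinge loss in optimal space $\Theta(\epsilon^{-1/2})$. They also use one sample per cell, and prove lower bounds by encoding random signs. Section 4 adapts these ideas to CMAB. For $K$-MAX we use two further classical tools: Abel–Gontcharoff interpolation (see [5]) and Riesz products.

## 2 Setup and Notation

**Problem Formulation.** There are $m\ge2$ arms and a family $\mathcal F\subseteq2^{[m]}$ of super arms, each of size at most $K$. In every round a fresh outcome vector $X\in[0,1]^m$ is drawn from an unknown distribution $D$. The reward $R(X,S)$ depends only on $(X_i)_{i\in S}$, and we write $r_D(S)=\mathbb E[R(X,S)]$.

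Round $t$ begins with the announcement of a nonempty set $E_t$ of awake arms. The sequence $(E_t)$ is independent of the outcomes and of the learner. Let $\mathcal F_t=\{S\in\mathcal F:S\subseteq E_t\}$, and suppose that each awake arm lies in some member of $\mathcal F_t$. The learner plays $S_t\in\mathcal F_t$ and observes the outcomes of its arms. The *static* case $E_t=[m]$ is the model of [4].

The horizon $T\ge m$ is known. The $\alpha$-regret is
$$\sum_{t=1}^T\mathbb E\Big[\alpha\max_{S\in\mathcal F_t}r_D(S)-r_D(S_t)\Big],$$
and "regret" means $1$-regret.

**Assumptions.** As in [4], the arms are independent, so $D=D_1\times\dots\times D_m$. We write $F_i$ for the cumulative distribution function (CDF) of $D_i$. Rewards lie in $[0,1]$ and are nondecreasing in each outcome. We consider three classes.

- $\mathcal R_1$ contains all such rewards.
- $\mathcal R_{3/2}$ contains those that are $1$-Lipschitz in each outcome.
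- $\mathcal R_2$ contains the members of $\mathcal R_{3/2}$ that are concave or convex in each outcome when the others are fixed.

In $K$-MAX, $\mathcal F$ consists of all nonempty sets of size at most $K$, and $R(x,S)=\max_{i\in S}x_i$.

**Computation Oracle.** Given a finitely supported product distribution $Q$, the call $\mathsf{Oracle}(Q)$ returns an $\alpha$-approximate maximizer of $r_Q$ over $\mathcal F_t$. The call $\mathsf{Cover}(i)$ returns a member of $\mathcal F_t$ containing arm $i$. SDCB needs this second operation for its initialization.

**Memory.** A *$B$-bit learner* carries at most $B$ bits from one round to the next. It knows $t$, $\mathcal F$ and $R$, has unlimited computation within a round, and has free access to a random string.

A *$B$-bit oracle learner* knows $R$ on all subsets, but accesses $\mathcal F$ only through the two calls above. It must play feasible sets whatever $\mathcal F$ is. It may make any number of calls, but each input $Q$ must be described by a $B$-bit string, in an encoding fixed in advance. This includes every oracle-based algorithm that holds the oracle's input in $B$ bits of memory.

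Upper bounds count the words carried between rounds, where a word is one outcome or an $O(\ln T)$-bit integer. For Lipschitz rewards, rounding outcomes to $O(\ln T)$ bits adds $O(1)$ regret. Our hard instances for $\mathcal R_1$ already have such outcomes. So words and bits differ only by a logarithmic factor in our comparisons.

## 3 Multiscale Algorithm for $K$-MAX

Write $T=m^\tau$, so that $m^{\sqrt\tau}=e^{\sqrt{\ln m\ln T}}$, and assume $\tau\ge9$. The algorithm rounds every outcome down to a multiple of $1/T$, which costs at most $1$ in regret. In its description and analysis, $D$ denotes the rounded distribution. With $V=\{0,1/T,\dots,(T-1)/T\}$,
$$r_D(S)=1-\frac1T\sum_{x\in V}\prod_{i\in S}F_i(x).\tag{1}$$

We use levels $k=0,\dots,q$ with resolutions $\delta_0\le\dots\le\delta_q$.

- If $K\ge\sqrt\tau$, let $q=\lfloor\sqrt\tau\rfloor-1$ and $\delta_k=m^{k-\sqrt\tau}/(16K)$.
- If $K<\sqrt\tau$, let $q=K$ and $\delta_k=1/(16mK)$.

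Let $L=5\ln T$, $n_k=\lceil2L/\delta_k\rceil$ and $\eta=\delta_q$. In both cases $\eta\le1/(16mK)$. Call a set $A$ of arms *small* if $1\le|A|\le q$.

An arm is *ready* once its first $n_0$ outcomes have been stored. Let $a_i^k(x)$ be the largest of the first $n_k$ outcomes of arm $i$ that is at most $x$, or $-1$ if there is none. The *level-$k$ cells* are the maximal intervals of $V$ on which $a_i^k$ is constant for every ready arm $i$. There are at most $mn_k+1$ such cells, and $a_i^{k+1},\dots,a_i^q$ are also constant on each of them.

A new *epoch* begins whenever an arm becomes ready. A round is *regular* if all awake arms are ready. In regular rounds the algorithm collects two kinds of statistics.

*Single arms.* Let $T_i$ count the regular rounds in which arm $i$ was played. Let $\hat D_i$ and $\hat F_i$ be the empirical distribution and CDF of those outcomes. We keep $T_i$ and the values of $\hat F_i$ at the $n_0$ stored points.

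*Small sets.* Let $N_A$ count the regular rounds of the current epoch in which $A\subseteq S_t$. Let $\hat G_A(x)$ be the fraction of those rounds in which
$$a_i^q(x)<X_i\le x\quad\text{for all }i\in A,$$
and set $\hat G_\emptyset=1$. We keep $N_A$ and, for each level-$|A|$ cell $I$, the single integer $Z_{A,I}=N_A\sum_{x\in I}\hat G_A(x)$.

To estimate $r_D(S)$, put $y_i^k=\hat F_i(a_i^k(x))$. For $A\subseteq S$ with $|A|=k\le q$, define $c_A=c_A(x)$ by downward recursion on $k$:
$$c_A=\prod_{i\in S\setminus A}y_i^k-\sum_{\substack{A\subsetneq A'\subseteq S\\|A'|\le q}}c_{A'}\prod_{i\in A'\setminus A}(y_i^k-y_i^q).\tag{2}$$
The estimate is
$$\hat r(S)=1-\frac1T\sum_{\substack{A\subseteq S\\|A|\le q}}\ \sum_{x\in V}c_A(x)\,\hat G_A(x).\tag{3}$$
The coefficient $c_A$ depends only on $y^{|A|},\dots,y^q$, so it is constant on level-$|A|$ cells. Hence (3) can be computed from the stored statistics.

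Finally, let $\lambda_S=L\sum_{i\in S}1/T_i$ and define the confidence width
$$w(S)=8\sqrt{\lambda_S}+\frac1{\sqrt T}+2\sum_{\text{small }A\subseteq S}\left(\sqrt{\frac{2\eta^{|A|}L}{N_A}}+\frac L{N_A}\right).\tag{4}$$
The *index* of $S$ is $+\infty$ if some small $A\subseteq S$ has $N_A<n_q$. Otherwise it is $\hat r(S)+w(S)$.

> **Algorithm 1: Multiscale-MAX.** In each round:
> 1. If some awake arm is not ready, play it alone and store its outcome. If it has now become ready, recompute the cells and reset all $N_A$ and $Z_{A,I}$ to zero.
> 2. Otherwise, play a set $S_t\in\mathcal F_t$ of largest index. Update the statistics of its arms and of its small subsets.

The idea is as follows. With a budget of about $W$ words, the $m^k$ sets of size $k$ can be recorded at resolution about $m^k/W$. Recursion (2) makes the bias of (3) the *product* of these resolutions:
$$\prod_k\frac{m^k}{W}\approx\exp\Big(-\frac{\ln^2W}{2\ln m}\Big).$$
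This equals $T^{-1/2}$ when $\ln W=\sqrt{\ln m\ln T}$.

**Regret and Memory Bounds.**

**Theorem 1.** *Let $T=m^\tau$ with $\tau\ge9$, and let $\kappa=\min\{K,\sqrt\tau\}$. For every sequence of awake sets, Algorithm 1 has regret $O(\sqrt{mT}\ln T)$ and uses $O(m^{\kappa+2}\ln T)$ words. The implied constants are absolute.*

**Theorem 2.** *For every real $\nu>1$ there are constants $c_\nu>0$ and $m_\nu$ with the following property. Let $m\ge m_\nu$ and $\nu\le K\le m/2$. For every $T$, every learner with at most $c_\nu m^\nu$ bits has regret at least*
$$T\cdot m^{5/6-(\nu+1)^2/2}$$
*on some $K$-MAX instance with i.i.d. awake sets.*

The proofs are in Appendix A. For Theorem 2, we hide bits in the Fourier coefficients of the CDFs of some arms. The other awake arms spell out the digits of a frequency, and the product in (1) reads the bit at that frequency. Each additional digit multiplies the number of readable bits by about $m$. Because a CDF is monotone, that digit can only be written with an amplitude $m$ times smaller than the previous one. This gives the same product of scales as in the upper bound.

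## 4 Compressed SDCB for General Reward Functions

For the class $\mathcal R_\gamma$, where $\gamma\in\{1,3/2,2\}$, we keep SDCB and replace the fixed grid of Lazy-SDCB by one that adapts to the data.

> **Algorithm 2: Compressed-SDCB**, with an integer parameter $1\le s\le T$. In each round:
> 1. If some awake arm $i$ has fewer than $n=\lceil6s\ln T\rceil$ stored outcomes, play $\mathsf{Cover}(i)$ and store the outcome of $i$. The *cut points* of an arm are its $n$ stored outcomes together with $0,1/s,\dots,1$. Its *gaps* are the open intervals between consecutive cut points.
> 2. Otherwise, let $\hat F_i$ be the empirical CDF of the $T_i$ rounded outcomes of arm $i$ recorded so far. Let $\underline D_i$ have CDF $\max\{\hat F_i(x)-\sqrt{3\ln T/(2T_i)},0\}$ on $[0,1)$ and its remaining mass at $1$. If $T_i=0$, put all its mass at $1$. Play $\mathsf{Oracle}(\underline D)$ and record the rounded outcomes.
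>
> Rounding leaves cut points unchanged. An outcome $x$ in a gap $(a,b)$ becomes:
> - for $\gamma=1$, the point $b$;
> - for $\gamma=3/2$, the first outcome of that arm observed in that gap in step 2;
> - for $\gamma=2$, the point $b$ with probability $(x-a)/(b-a)$, and $a$ otherwise.

**Regret and Memory Bounds.**

**Theorem 3.** *For rewards in $\mathcal R_\gamma$ and every sequence of awake sets, Algorithm 2 uses $O(ms\ln T)$ words and has $\alpha$-regret*
$$O\Big(\sqrt{mKT\ln T}+KTs^{-\gamma}\sqrt{\ln T}+ms\ln T\Big).$$
*For $s=\lceil(KT/m)^{1/(2\gamma)}\rceil$, the $\alpha$-regret is $O(\sqrt{mKT}\ln T)$ and the memory is $O(mT^{1/(2\gamma)}\ln T)$ words.*

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for each $\gamma\in\{1,3/2,2\}$, each $B\ge2$ and each $T$, with $m=O(\ln B)$ arms.*

*(i) There are a reward $R(x,S)=u(\sum_{i\in S}x_i)$ in $\mathcal R_\gamma$, a family $\mathcal F$, and i.i.d. awake sets for which every $B$-bit learner has regret at least $cTB^{-\gamma}/\sqrt{\ln B}$ on some $D$.*

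*(ii) There is a reward in $\mathcal R_\gamma$ for which every $B$-bit oracle learner has regret at least $cTB^{-\gamma}/\sqrt{\ln B}$ on some static instance $(\mathcal F,D)$, even with an exact oracle.*

The proofs are in Appendix B.

## 5 Applications

**The $K$-MAX Problem.** Taking $\nu=\min\{K,\sqrt\tau-1\}$ in Theorem 2 gives regret at least $m^{1/3}\sqrt{mT}$. Together with Theorem 1, this yields the following.

**Corollary 1.** *Fix $\tau\ge9$. Let $T=m^\tau$, $2\le K\le m/2$ and $\kappa=\min\{K,\sqrt\tau\}$. As $m\to\infty$, the number of bits needed for regret $\tilde O(\sqrt{mT})$ in $K$-MAX with sleeping arms lies between $\Omega_\tau(m^{\kappa-1})$ and $\tilde O(m^{\kappa+2})$.*

So the memory exponent grows linearly in $K$ until $K\approx\sqrt{\log_mT}$, and then stops growing. Allowing regret $m^a\sqrt T$ for a constant $a$ changes the exponent only by a constant: for large $\tau$, take $\nu=\min\{K,\sqrt{\tau-2a}-1\}$.

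Since $\sqrt\tau\le1/(4\epsilon)+\epsilon\tau$, memory $\tilde O(m^{2+1/(4\epsilon)}T^\epsilon)$ suffices for every $\epsilon>0$. On the other hand, memory $\mathrm{poly}(m,\ln T)$ cannot guarantee even $\mathrm{poly}(m)\,T^{0.99}$ regret for all $K$. To see this, take $\nu$ larger than the degree of the memory bound, and then take $\tau$ large.

Two limitations remain. First, Algorithm 1 competes with the exact optimum, which is NP-hard to find [13], and it maximizes its index by enumeration. Our oracle-efficient bound for $K$-MAX is $T^{1/4}$, which applies because the maximum lies in $\mathcal R_2$. Second, Theorem 2 uses sleeping arms. We do not know whether static $K$-MAX can be learned with still less memory.

**Expected Utility Maximization.** Theorems 3 and 4(i) show how the memory depends on the shape of the utility function.

**Corollary 2.** *Consider EUM with sleeping arms and a nondecreasing utility with values in $[0,1]$. Up to factors polynomial in $m$ and $\ln T$, the worst-case memory needed for regret $\mathrm{poly}(m)\cdot\tilde O(\sqrt T)$ is $T^{1/2}$ in general, $T^{1/3}$ for $1$-Lipschitz utilities, and $T^{1/4}$ for concave $1$-Lipschitz utilities.*

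# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 1

We first prove two lemmas, on random grids and on interpolation. We then show that (4) is a valid confidence width, and finally sum the widths.

#### A.1.1 Technical Lemmas

**Lemma 1.** *Draw $n$ independent samples from a distribution on $\mathbb R$. With probability at least $1-(2/\delta)e^{-n\delta/2}$, every interval containing no sample has mass at most $\delta$.*

*Proof.* Generate the samples by applying the quantile function to uniform variables. The preimage of an interval of mass greater than $\delta$ is an interval of length greater than $\delta$. It therefore contains one of the intervals $((j-1)\delta/2,\,j\delta/2)$ with $1\le j\le2/\delta$. Each of these is missed by all the uniform variables with probability at most $e^{-n\delta/2}$. ∎

The next lemma is a multivariate form of the Abel–Gontcharoff remainder estimate, in which derivatives of different orders are matched at different points.

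**Lemma 2.** *Let $z,y^0,\dots,y^q\in\mathbb R^S$ with $y^q\in[0,1]^S$. Suppose that $\|y^k-z\|_1\le\rho_k$, where $\rho_0\le\dots\le\rho_q\le1/4$. Define $c_A$ by (2). Then $|c_A|\le2$ for all $A$, and*
$$\Bigg|\prod_{i\in S}z_i-\sum_{\substack{A\subseteq S\\|A|\le q}}c_A\prod_{i\in A}(z_i-y_i^q)\Bigg|\le2\prod_{k=0}^q(2\rho_k).$$
*The left side is zero if $|S|\le q$.*

*Proof.* Let
$$\Phi(v)=\prod_{i\in S}v_i,\qquad P(v)=\sum_Ac_A\prod_{i\in A}(v_i-y_i^q),\qquad\Psi=\Phi-P.$$
All three polynomials are multilinear. Write $\partial_A$ for the mixed derivative in the coordinates of $A$. Recursion (2) says exactly that
$$\partial_A\Psi(y^{|A|})=0\quad\text{whenever }|A|\le q.\tag{5}$$

Let $U_k$ be the closed $\ell_1$ ball of radius $\rho_k$ around $z$, and put $U_{q+1}=U_q$. Define
$$M_k=\max_{|A|=k}\ \sup_{U_k}|\partial_A\Psi|,$$
with $M_k=0$ if $k>|S|$.

Every $v\in U_q$ satisfies $\|v-y^q\|_1\le1/2$. Hence $|\partial_A\Phi(v)|\le\prod_i(1+|v_i-y_i^q|)\le e^{1/2}$. Since $P$ has degree at most $q$, we get $M_{q+1}\le2$.

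Now let $|A|=k\le q$ and $v\in U_k$. The segment from $y^k$ to $v$ lies in $U_k\subseteq U_{k+1}$ and has $\ell_1$ length at most $2\rho_k$. Along it, every partial derivative of $\partial_A\Psi$ is at most $M_{k+1}$ in absolute value. By (5),
$$M_k\le2\rho_kM_{k+1}.$$
Iterating gives the stated bound on $|\Psi(z)|\le M_0$. If $|S|\le q$, then $M_{q+1}=0$ and so $M_0=0$.

To bound the coefficients, repeat the argument with every $\rho_k$ equal to $1/4$. This gives $M_k\le1$ for all $k\le q$. Therefore $|c_A|=|\partial_A\Phi(y^q)-\partial_A\Psi(y^q)|\le2$. ∎

#### A.1.2 The Confidence Bound

Put $G_i(x)=F_i(x)-F_i(a_i^q(x))$ and $G_A(x)=\prod_{i\in A}G_i(x)$. Let $\mathcal E$ be the event that the following hold throughout the run, whenever the quantities are defined:
$$F_i(x)-F_i(a_i^k(x))\le\delta_k\quad\text{for all }i,k,x,\tag{6}$$
$$|\hat D_i(J)-D_i(J)|\le\sqrt{2D_i(J)L/T_i}+L/T_i\quad\text{for all }i\text{ and all intervals }J,\tag{7}$$
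$$|\hat G_A(x)-G_A(x)|\le\sqrt{2G_A(x)L/N_A}+L/N_A\quad\text{for all small }A\text{ and all }x.\tag{8}$$

We claim that $\Pr[\neg\mathcal E]=O(1/T)$. For (6), this follows from Lemma 1, since $2/\delta_k\le32T$ and there are at most $T^2$ pairs $(i,k)$.

For (7) and (8) we use Bernstein's inequality: an average of $n$ independent Bernoulli($p$) variables differs from $p$ by more than $\sqrt{2pL/n}+L/n$ with probability at most $2e^{-L}$. The functions $a_i^q$ are fixed when an epoch begins, and $S_t$ is chosen before the outcomes of round $t$ are drawn. So, given the history at the start of an epoch, the indicators averaged in $\hat G_A(x)$ form an initial segment of an i.i.d. sequence. Their mean is $G_A(x)$, by independence of the arms. The same reasoning applies to $\hat D_i(J)$.

There are at most $m$ epochs, $m^q\le T$ small sets, $T$ points $x$, $(T+1)^2$ distinct intervals of outcomes, and $T$ sample sizes. A union bound over $O(T^4)$ events proves the claim.

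**Lemma 3.** *On $\mathcal E$, every super arm $S$ with finite index satisfies $|\hat r(S)-r_D(S)|\le w(S)$.*

*Proof.* Write $\lambda=\lambda_S$. Since $T_i\ge N_{\{i\}}\ge n_q$, we have $\lambda\le K\eta\le1/32$. Fix $x\in V$, and put
$$f_i=F_i(x),\qquad z_i=y_i^q+G_i(x)\qquad(i\in S).$$
By (1) and (3), it suffices to show that $|\Phi(f)-\sum_Ac_A\hat G_A(x)|\le w(S)$. We do this in three steps.

*(a) From $f$ to $z$.* Let $\mu=\sum_{i\in S}(1-f_i)$. We have $z_i-f_i=(D_i-\hat D_i)(J_i)$ for $J_i=(a_i^q(x),1]$, and $D_i(J_i)\le1-f_i+\eta$ by (6). By (7) and Cauchy–Schwarz,
$$\|z-f\|_1\le\sqrt{2(\mu+K\eta)\lambda}+\lambda\le(\mu+1)\sqrt\lambda\le\frac{\mu+1}4.$$
Every point $v$ on the segment from $f$ to $z$ has nonnegative coordinates. Therefore
$$0\le\partial_i\Phi(v)\le\exp\Big(\sum_{j\ne i}(v_j-1)\Big)\le\exp\big(1-\mu+\|z-f\|_1\big)\le e^{2-3(\mu+1)/4}.$$
Since $te^{2-3t/4}\le4e/3<4$ for $t\ge0$, we obtain $|\Phi(z)-\Phi(f)|\le4\sqrt\lambda$.

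*(b) Interpolation.* For each $k$,
$$z_i-y_i^k=D_i\big((a_i^k(x),x]\big)+(D_i-\hat D_i)\big((a_i^q(x),a_i^k(x)]\big).$$
By (6), these two intervals have mass at most $\delta_k$ and $\eta$, respectively. So (7) gives
$$\|z-y^k\|_1\le\rho_k:=K\delta_k+\zeta,\qquad\text{where }\zeta=\sqrt{2K\eta\lambda}+\lambda\le\sqrt\lambda/2.$$
In particular $\rho_q<1/4$, and Lemma 2 applies. Since $z_i-y_i^q=G_i(x)$, it bounds the quantity
$$\varepsilon=\Big|\Phi(z)-\sum_Ac_AG_A(x)\Big|.$$

If $K<\sqrt\tau$, then $|S|\le q$ and $\varepsilon=0$. Suppose instead that $K\ge\sqrt\tau$. If $\zeta>K\delta_0$, then $\varepsilon\le4\rho_0\le8\zeta\le4\sqrt\lambda$. If $\zeta\le K\delta_0$, write $\sqrt\tau=n+\theta$ with $n=q+1$ and $0\le\theta<1$. Then
$$\varepsilon\le2\prod_{k=0}^q(4K\delta_k)\le m^{-n\theta-n(n+1)/2}\le m^{-(n+\theta)^2/2}=T^{-1/2}.$$
In every case $\varepsilon\le4\sqrt\lambda+T^{-1/2}$.

*(c) From $G_A$ to $\hat G_A$.* Lemma 2 gives $|c_A|\le2$, and (6) gives $G_A(x)\le\eta^{|A|}$. By (8), the sum $\sum_A|c_A|\,|\hat G_A(x)-G_A(x)|$ is at most the last term of (4).

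Adding the three bounds proves the lemma. ∎

#### A.1.3 Finishing the Proof of Theorem 1

*Memory.* The algorithm keeps $O(H)$ words, where
$$H=m\sum_{k=0}^q\binom mkn_k.$$
The term $k=0$ accounts for the statistics of single arms, and each $Z_{A,I}$ is an integer at most $T^2$.

If $K\ge\sqrt\tau$, then $\binom mkn_k=O(KLm^{\sqrt\tau}/k!)$, so $H=O(KLm^{\sqrt\tau+1})$. If $K<\sqrt\tau$, then $n_k=O(mKL)$ and
$$K\sum_{k\le K}\binom mk\le\frac{K(K+1)m^K}{K!}=O(m^K).$$
In both cases $H=O(m^{\kappa+2}L)$.

*Regret.* At most $mn_0$ rounds are not regular. A round in which $S_t$ has infinite index increments some counter $N_A<n_q$, and there are at most $m$ epochs. So these two kinds of rounds number at most $H$ in total. For $\tau\ge9$ we have $\sqrt\tau+2\le(\tau+1)/2$, and hence $H=O(\sqrt{mT}\,L)$.

In any other round, all indices are finite. On $\mathcal E$, Lemma 3 bounds the regret of that round by $2w(S_t)$. We now sum the terms of (4) over these rounds.

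The counters $T_i$ are never reset, so
$$\sum_t\sqrt{\lambda_{S_t}}\le\sqrt{T\sum_t\lambda_{S_t}}\le\sqrt{mTL(1+\ln T)}.$$
The terms $T^{-1/2}$ sum to at most $\sqrt T$.

For each $k$, there are at most $m^{k+1}$ pairs consisting of an epoch and a set of size $k$. The final values of their counters sum to at most $K^kT$. By Cauchy–Schwarz and $\eta mK\le1/16$,
$$\sum_t\sum_{\substack{A\subseteq S_t\\|A|=k}}\sqrt{\frac{2\eta^kL}{N_A}}\le2\sqrt{2\eta^kL\,m^{k+1}K^kT}\le2\cdot4^{-k}\sqrt{2mTL}.$$
The sum over $k$ is $O(\sqrt{mTL})$.

The terms $L/N_A$ sum to at most $m^{q+1}L(1+\ln T)$. This is $O(\sqrt T)$, because $q+1\le\sqrt\tau+1\le4\tau/9$.

Rounding and the failure of $\mathcal E$ add $O(1)$. The total regret is $O(\sqrt{mT}\ln T)$. ∎

### A.2 Proof of Theorem 2

#### A.2.1 From Hidden Bits to Regret

**Lemma 4.** *Let $\Delta>0$, and let $\Sigma\subseteq\{\pm1\}^N$ satisfy $|\Sigma|\ge2^{0.9N}$. Suppose we have distributions $D^\sigma$ for $\sigma\in\Sigma$, awake sets $E^1,\dots,E^N$, and feasible sets $S_j^+,S_j^-\subseteq E^j$. Suppose that for all $\sigma\in\Sigma$ and $j\in[N]$:*

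*(a) $r_{D^\sigma}(S_j^+)-r_{D^\sigma}(S_j^-)=\Delta\sigma_j$;*

*(b) under $D^\sigma$, a feasible $S\subseteq E^j$ is no better than $S_j^+$ if $S\subseteq S_j^+$, and no better than $S_j^-$ otherwise.*

*In each round, let the awake set be $E^j$ for an independent uniform $j$. Then every learner with $B\le N/20$ bits has regret at least $\Delta T/4$ on some $D^\sigma$.*

*Proof.* Draw $\sigma$ uniformly from $\Sigma$, and fix the learner's random string. Let $Z$ be its memory at the start of a given round. Define $\hat\sigma_j(Z)=+1$ if the learner would play a subset of $S_j^+$ on seeing $E^j$, and $\hat\sigma_j(Z)=-1$ otherwise.

Let $p_j=\Pr[\hat\sigma_j\ne\sigma_j]$, and let $\bar p$ be the average of the $p_j$. The current $j$ is independent of $(\sigma,Z)$. So by (a) and (b), the expected regret of the round is at least $\Delta\bar p$.

Write $h_2$ for the binary entropy. Subadditivity of entropy, Fano's inequality and concavity give
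$$0.85N\le\log_2|\Sigma|-B\le H(\sigma\mid Z)\le\sum_jh_2(p_j)\le Nh_2(\bar p).$$
Since $h_2(1/4)<0.82$, we have $\bar p>1/4$. Sum over the rounds and average over the random string. ∎

#### A.2.2 The Hard Instances

Write $\nu=q+\theta$, with $q\ge1$ an integer and $0<\theta\le1$. Then $q+1\le K$. Let
$$b=\Big\lfloor\frac m{2q+4}\Big\rfloor,\qquad b_1=\lceil b^\theta\rceil,\qquad b_2=\dots=b_q=b.$$
Define $\Omega_1=1$, $\Omega_{l+1}=(2b_l+1)\Omega_l$ and $\Omega=\Omega_{q+1}$. The sums $\sum_{l=1}^qt_l\Omega_l$ with integer digits $|t_l|\le b_l$ are all distinct, and they lie in $(-\Omega/2,\Omega/2)$.

An *address* is a tuple $d\in[b_1]\times\dots\times[b_q]$, and its frequency is $\omega(d)=\sum_ld_l\Omega_l$. We hide one sign $\sigma_{i,d}$ for each $i\in[b]$ and each address $d$. The number of signs is $N=b^qb_1\ge b^\nu$.

Put $\ell=\ln(4m\Omega^2)$, and define
$$\epsilon_0=\frac1{13\,\Omega^{3/2}\sqrt\ell},\qquad\epsilon_l=\frac1{7\Omega_{l+1}}\quad(1\le l\le q),$$
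$$\phi_i(x)=\epsilon_0\sum_d\sigma_{i,d}\cos(2\pi\omega(d)x).$$

**Lemma 5.** *For at least half of all sign vectors $\sigma$, we have $|\phi_i|\le1/2$ and $|\phi_i'|\le1/2$ on $[0,1]$ for every $i\in[b]$.*

*Proof.* Take the signs independent and uniform. We use Hoeffding's inequality in the form $\Pr[|\sum_j\sigma_ja_j|>t]\le2\exp(-t^2/(2\sum_ja_j^2))$.

For fixed $x$, the derivative $\phi_i'(x)$ has at most $\Omega/2$ terms, each of size at most $\pi\Omega\epsilon_0$. Hence $|\phi_i'(x)|\le\pi\epsilon_0\Omega^{3/2}\sqrt\ell=\pi/13$, except with probability $2e^{-\ell}$. With probability at least $1/2$, this holds for all $i$ and all multiples $x$ of $\Omega^{-2}$, of which there are $\Omega^2$ modulo $1$.

Since $|\phi_i''|\le\pi^2\Omega^3\epsilon_0/2$, moving to the nearest such multiple changes $\phi_i'$ by at most $\pi^2\Omega\epsilon_0/4\le\pi/13$. So $|\phi_i'|\le2\pi/13<1/2$ everywhere. Finally, $\phi_i$ has mean zero and so vanishes somewhere in $[0,1]$, which gives $|\phi_i|\le1/2$. ∎

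Let $\Sigma$ be the set of these sign vectors. For $\sigma\in\Sigma$, we define $D^\sigma$ by giving each CDF on $[0,1)$ and placing the remaining mass at $1$.

- For each $i\in[b]$, a *data arm* has CDF $\frac12e^{x-1}(1+\phi_i(x))$.
- For each $1\le l<q$ and $t\in[b_l]$, a *digit arm* $(l,t)$ has CDF $\frac12e^{x-1}(1+\epsilon_l\cos(2\pi t\Omega_lx))$.
- For each $t\in[b_q]$, two *candidate arms* $(t,+)$ and $(t,-)$ have CDFs
$$1-\frac{2-x\pm\psi_t(x)}{6K},\qquad\text{where }\psi_t(x)=\epsilon_qe^{-qx}\cos(2\pi t\Omega_qx).$$
- There are $K-q-1$ *filler arms*, with constant CDF $1-1/(2K)$.

This uses at most $(q+2)b+K\le m$ arms. Any remaining arms are never awake.

These are valid CDFs. A function $\frac12e^{x-1}(1+\phi(x))$ with $|\phi|,|\phi'|\le1/2$ is nondecreasing and takes values in $[0,3/4]$. This covers the data arms. It also covers the digit arms, because $2\pi t\Omega_l\epsilon_l\le\pi/7$. For the candidates, $|\psi_t|\le1$ and $|\psi_t'|\le\epsilon_q(q+\pi\Omega)<1$. Their CDFs are therefore nondecreasing, with values in $[1-1/(2K),1]$.

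Since $K\ge2$, these ranges also show that every data, digit and filler arm stochastically dominates every candidate.

#### A.2.3 Finishing the Proof of Theorem 2

For $j=(i,d)$, let $E^j$ consist of data arm $i$, the digit arms $(l,d_l)$ for $l<q$, both candidates $(d_q,\pm)$, and all fillers. It has $K+1$ arms. Let $S_j^+$ omit $(d_q,-)$, and let $S_j^-$ omit $(d_q,+)$.

We first check condition (b) of Lemma 4. Adding arms never lowers the maximum, so we only need to consider a feasible set containing both candidates. Such a set misses some other awake arm. Replacing $(d_q,+)$ by that arm gives a subset of $S_j^-$, and by stochastic dominance it does not lower the expected reward.

For condition (a), use $r_D(S)=1-\int_0^1\prod_{i\in S}F_i(x)\,dx$. The factor $e^{-qx}$ in $\psi_{d_q}$ cancels the exponentials of the data and digit arms. Hence
$$r_{D^\sigma}(S_j^+)-r_{D^\sigma}(S_j^-)=\frac{\beta\,\epsilon_q}{3K(2e)^q}\int_0^1(1+\phi_i(x))\,g(x)\,dx,$$
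where $\beta=(1-1/(2K))^{K-q-1}\ge1/2$ and
$$g(x)=\cos(2\pi d_q\Omega_qx)\prod_{l=1}^{q-1}\big(1+\epsilon_l\cos(2\pi d_l\Omega_lx)\big).$$

Expand $g$ in complex exponentials. Its frequencies are $\sum_lt_l\Omega_l$, with $t_l\in\{0,\pm d_l\}$ and $t_q\ne0$. By uniqueness of digits, none of them is zero. Exactly one is the frequency of an address, namely $\omega(d)$, and its coefficient is $2^{-q}\epsilon_1\cdots\epsilon_{q-1}$. The integral therefore equals $2^{-q}\epsilon_0\cdots\epsilon_{q-1}\sigma_{i,d}$. So (a) holds with
$$\Delta=\frac{\beta}{3K(4e)^q}\prod_{l=0}^q\epsilon_l.$$

It remains to estimate $\Delta$. We have $\Omega_{l+1}=O_\nu(m^{\theta+l-1})$, and
$$\frac32(\nu-1)+\sum_{l=1}^q(\theta+l-1)=\frac{(\nu+1)^2}2-2+\frac{\theta(1-\theta)}2\le\frac{(\nu+1)^2}2-\frac{15}8.$$
Using $K\le m$, we get, for some $c_\nu'>0$,
$$\Delta\ge c_\nu'\,\frac{m^{7/8-(\nu+1)^2/2}}{\sqrt{\ln m}}.$$
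For large $m$, it follows that $\Delta/4\ge m^{5/6-(\nu+1)^2/2}$. We also have $|\Sigma|\ge2^{N-1}\ge2^{0.9N}$, and $N/20\ge c_\nu m^\nu$ for some $c_\nu>0$. Lemma 4 completes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

Each arm has $O(s\ln T)$ cut points and gaps, and each of these needs $O(1)$ words. Step 1 takes at most $mn=O(ms\ln T)$ rounds.

We may generate the stored outcomes of all arms in advance, independently of the outcomes observed in step 2. By Lemma 1, except with probability $2ms/T^3\le2/T$, every gap $J$ of every arm $i$ has mass $p_{i,J}\le1/s$. Condition on stored outcomes with this property. Every gap also has width at most $1/s$.

**The rounding error.** We show that the rounded outcomes of arm $i$ are i.i.d. from some distribution $\tilde D_i$ and that, except with probability $1/T$,
$$\max_{S\in\mathcal F}|r_{\tilde D}(S)-r_D(S)|\le2Ks^{-\gamma}\sqrt{\ln T}.\tag{9}$$

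For $\gamma\in\{1,2\}$, the first statement is immediate. To prove (9), replace the arms of $S$ one at a time. Let $g$ be the reward as a function of the outcome being replaced, with the others fixed.

- If $\gamma=1$, the change in $\mathbb E[g]$ is at most $\sum_{J=(a,b)}p_{i,J}(g(b)-g(a))\le1/s$.
- If $\gamma=2$, rounding replaces $g$, in expectation, by its linear interpolant at the cut points. On a gap, the two differ by at most $1/s$ times the oscillation of $g'$ there. Since $g'$ is monotone with values in $[0,1]$, these oscillations sum to at most $1$. The change in $\mathbb E[g]$ is thus at most $1/s^2$.

Now let $\gamma=3/2$. Generate the outcomes of arm $i$ in two stages. First draw the sequence of gaps and cut points that they fall in. Then, for each gap, draw an independent i.i.d. sequence from $D_i$ conditioned on that gap. Let $\xi_{i,J}$ be the first element of the sequence for $J$.

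Given $\xi=(\xi_{i,J})$, the rounded outcomes are i.i.d. from the distribution $\tilde D_i$ that moves the mass of each gap $J$ to $\xi_{i,J}$. Since the arms are independent, $\mathbb E_\xi[r_{\tilde D}(S)]=r_D(S)$. Changing one $\xi_{i,J}$ changes $r_{\tilde D}(S)$ by at most $p_{i,J}/s$, and
$$\sum_{i\in S}\sum_J(p_{i,J}/s)^2\le Ks^{-3}.$$
McDiarmid's bounded differences inequality now gives
$$\Pr\big[|r_{\tilde D}(S)-r_D(S)|>\epsilon\big]\le2e^{-2\epsilon^2s^3/K}.$$
Since $|\mathcal F|\le(m+1)^K\le T^{2K}$, a union bound proves (9).

**The regret on the rounded problem.** This part follows the optimism argument of [4]. Condition on $\tilde D$. The Dvoretzky–Kiefer–Wolfowitz inequality [12] says that an empirical CDF of $n$ samples has uniform error greater than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$.

So, except with probability $2/T$, the CDF of $\underline D_i$ always lies below that of $\tilde D_i$, and by at most $\sqrt{6\ln T/T_i}$. A nondecreasing function with values in $[0,1]$ is a mixture of indicators of upper half-lines. Replacing one arm at a time therefore gives
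$$r_{\tilde D}(S)\le r_{\underline D}(S)\le r_{\tilde D}(S)+\sum_{i\in S}\sqrt{6\ln T/T_i}.$$

By the oracle's guarantee, the $\alpha$-regret of a round of step 2 under $\tilde D$ is at most $\sum_{i\in S_t}\sqrt{6\ln T/T_i}$. At most $m$ such rounds involve an arm with $T_i=0$. Over the others, Cauchy–Schwarz gives $\sum_t\sum_{i\in S_t}T_i^{-1/2}\le2\sqrt{mKT}$.

Passing from $\tilde D$ to $D$ adds at most $2T$ times the right side of (9). This proves the general bound. For the stated choice of $s$, both $KTs^{-\gamma}$ and $ms$ are $O(\sqrt{mKT})$. ∎

### B.2 Proof of Theorem 4

Choose a prime $p\in[100B,200B]$, and put
$$N=p-1,\qquad\Delta=\frac{p^{-\gamma}}{24\sqrt{\ln p}}.$$
Let $P^0$ be the uniform distribution on $\{0,1/p,\dots,1\}$. Call $\sigma\in\{\pm1\}^N$ *balanced* if $\sum_j\sigma_j=0$.

**Lemma 6.** *There are a utility $u$ with $u(\sum_{i\in S}x_i)\in\mathcal R_\gamma$, a set $\Sigma$ of at least $2^{0.9N}$ balanced vectors, and distributions $P^\sigma$ on $\{0,1/p,\dots,1\}$ such that*
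$$\mathbb E_{P^\sigma}[u(X+j/p)]-\mathbb E_{P^0}[u(X+j/p)]=\Delta\sigma_j\quad\text{for all }\sigma\in\Sigma,\ j\in[N].\tag{10}$$
*For $\gamma=2$, the utility is concave.*

*Proof.* Let $\chi$ be the Legendre symbol modulo $p$. Let $\Sigma$ consist of the balanced vectors that satisfy
$$\Big|\sum_{l=1}^N\chi(k+l)\sigma_l\Big|\le3\sqrt{p\ln p}\quad\text{for }k=0,\dots,p-1.$$
At least a $1/p$ fraction of all sign vectors are balanced. By Hoeffding's inequality, at most a $2p^{-7/2}$ fraction violate the displayed condition. So $|\Sigma|\ge2^N/(2p)\ge2^{0.9N}$.

We obtain $P^\sigma$ from $P^0$ by adding $h_k$ to $\Pr[X>k/p]$, for $k=0,\dots,p-1$. This gives a distribution whenever all $|h_k|\le1/(4p)$. With $u_n=u((n+1)/p)-u(n/p)$, the left side of (10) equals $\sum_kh_ku_{j+k}$.

*Case $\gamma=1$.* Take $u(x)=\mathbf 1\{x\ge1\}$. Set $h_{p-1}=0$ and $h_{p-1-j}=\Delta\sigma_j$ for $j\in[N]$. The sum equals $h_{p-1-j}=\Delta\sigma_j$.

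*Case $\gamma=2$.* Take $u(x)=\min\{x,1\}$. Set $h_{p-1}=0$ and $h_{p-1-j}=p\Delta(\sigma_j-\sigma_{j+1})$ for $j\in[N]$, where $\sigma_p=0$. The sum equals $\frac1p\sum_{k\le p-1-j}h_k$, which telescopes to $\Delta\sigma_j$.

*Case $\gamma=3/2$.* Let $u$ be continuous with $u(0)=0$ and slope $(1+\chi(n))/2$ on $[n/p,(n+1)/p]$ for $0\le n<2p$. Then $u(2)=1$, and we keep $u$ constant afterwards. Set $h_k=2\Delta\sum_l\chi(k+l)\sigma_l$. We use the standard identities
$$\sum_{k=0}^{p-1}\chi(k)=0,\qquad\sum_{k=0}^{p-1}\chi(k+j)\chi(k+l)=p\,\mathbf 1\{j=l\}-1.$$
They show that the sum equals $\frac\Delta p(p\sigma_j-\sum_l\sigma_l)=\Delta\sigma_j$.

In all three cases, the choice of $\Delta$ ensures that $|h_k|\le1/(4p)$. ∎

**Proof of (i).** Give arm $1$ the distribution $P^\sigma$ and arm $2$ the distribution $P^0$. For each integer $l\ge0$ with $2^l<p$, add an arm whose outcome is always $2^l/p$. Let $\mathcal F$ consist of the sets that do not contain both $1$ and $2$.

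For $j\in[N]$, let $A_j$ be the set of deterministic arms whose outcomes sum to $j/p$. Put
$$E^j=\{1,2\}\cup A_j,\qquad S_j^+=\{1\}\cup A_j,\qquad S_j^-=\{2\}\cup A_j.$$
Condition (a) of Lemma 4 is (10). Condition (b) holds because $u$ is nondecreasing and every feasible subset of $E^j$ lies in $S_j^+$ or in $S_j^-$. Since $B\le N/20$, the regret is at least $\Delta T/4$. ∎

**Proof of (ii).** Let $g_j(x)=u(x+j/p)-\mathbb E_{P^0}[u(X+j/p)]$. With $m=O(\ln B)$ arms, choose distinct sets $S_{j,t}$ for $(j,t)\in[N]\times\{\pm1\}$, each satisfying $\{1\}\subsetneq S_{j,t}\subsetneq[m]$. Let $S^*=\{1\}$, and define
$$R(x,S_{j,t})=\frac12+\frac{g_j(x_1)-\Delta t}4,\qquad R(x,S^*)=\frac12+\frac1{4N}\sum_{j=1}^Ng_j(x_1)+\frac\Delta{16}.$$
All other sets have reward zero. This reward lies in $\mathcal R_\gamma$.

For $\sigma\in\Sigma$, let arm $1$ have distribution $P^\sigma$, let all other outcomes be zero, and let
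$$\mathcal F^\sigma=\{S^*,[m]\}\cup\{S_{j,\sigma_j}:j\in[N]\}.$$
By (10), every $S_{j,\sigma_j}$ has expected reward $1/2$. Since $\sigma$ is balanced, $S^*$ has expected reward $1/2+\Delta/16$.

Let $\mathsf{Cover}$ always return $[m]$, and let the exact oracle break ties by a fixed order. Until the oracle returns $S^*$, the learner sees exactly what it would see with the family $\mathcal F^\sigma\setminus\{S^*\}$. It therefore cannot play $S^*$ before then.

Say that an input $Q$ *unlocks* $\sigma$ if $S^*$ maximizes $r_Q$ over $\mathcal F^\sigma$. Put $v_j=\mathbb E_Q[g_j(X_1)]$, and let $\bar v$ be the average of the $v_j$. If $Q$ unlocks both $\sigma$ and $\sigma'$, then
$$v_j-\bar v\le\Delta\min\{\sigma_j,\sigma_j'\}+\Delta/4\quad\text{for all }j.$$
Average this over $j$. Both vectors are balanced, so we get $0\le-\Delta\,d_H(\sigma,\sigma')/N+\Delta/4$, where $d_H$ is Hamming distance.

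The vectors unlocked by one input thus lie in a Hamming ball of radius $N/4$, which has at most $2^{h_2(1/4)N}\le2^{0.82N}$ elements. The $2^B$ possible inputs together unlock at most $2^{0.87N}\le|\Sigma|/2$ vectors. For any other $\sigma\in\Sigma$, the learner never plays $S^*$, and its regret is at least $\Delta T/16$. ∎
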